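# Composing Abstractions of Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beckers and Halpern showed that uniform transformations between causal models are closed under composition. We determine how far this extends to their strong and constructive abstractions, for finite models. For every $n\ge4$, we construct a model with $n$ binary variables and a model with three variables that are connected by a chain of $2^{n-3}-1$ strong abstractions and by no shorter chain, whatever maps are used. This is optimal up to a constant factor. The lower bound persists under the restricted intervention domains of Fan and Zhang. If every model in the chain is acyclic and has separate, full-support noise for each variable, then $12n$ steps suffice, and $n/2+1$ can be needed to obtain a prescribed map. For constructive abstractions from $n$ to $m$ variables, $n-m+1$ steps suffice. That many can be needed for a prescribed map if the intermediate models are acyclic, whereas two suffice if they need only have unique solutions.

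## 1 Introduction

A system is seldom described at just two levels. A computer can be modeled in terms of transistors, gates, registers, or programs, and the natural way to justify the last description is to work upward one level at a time. Suppose that every step is a correct causal abstraction. What does that tell us about the two ends? How many of the levels in between were needed?

Beckers and Halpern (2019) (BH from now on) defined a hierarchy of relations between causal models. They proved that their *uniform transformations* compose (Theorem 3.9; we use the numbering of the arXiv version), so for these no intermediate level is needed. The same holds for the exact transformations of Rubenstein et al. (2017), and composition is basic to the categorical accounts of Rischel and Weichwald (2021) and Englberger and Dhami (2025).

BH state no such result for their two most demanding notions, *strong* and *constructive* abstraction. Here the map on states determines which interventions have to be respected, and a composite map can demand an intervention that the first of its factors ignored.

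It is not hard to turn this into a failure of composition. BH's Examples 3.16 and 3.18 already contain interventions that look like the empty intervention at the high level and yet change the outcome. Fan and Zhang (2026) observe that sums and parities have the same defect, and they propose smaller intervention domains that avoid it. One might therefore expect the failure to be shallow. Perhaps a few steps always suffice, much as Geiger et al. (2025) decompose their version of constructive abstraction into a marginalization, a variable merge, and a value merge. Or perhaps the smaller domains remove the problem.

We show that neither is so. We are not aware of an earlier lower bound on the number of steps, beyond the two that follow from the examples just mentioned. Our results concern finite models, and $N$ denotes the number of low-level states.

- **Strong abstraction.** A chain can always be shortened to at most $N$ steps, and there are models with binary variables for which $N/8-1$ steps are necessary. The lower bound holds for all choices of maps. It holds even if the intermediate models are cyclic with unique solutions, and even if each step is checked only on the Fan–Zhang domains.
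- **Independent noise.** Suppose that all models in the chain are acyclic, and that each variable has its own noise with full support. Then $12\log_2N$ strong steps suffice, and $\frac12\log_2N+1$ can be necessary for a prescribed composite map. Neither of the two conditions on the noise suffices alone.
- **Constructive abstraction.** A chain from $n$ to $m$ variables can be shortened to at most $n-m+1$ steps. For every $m$, this is attained by a prescribed map with $n=2m$. Two steps suffice if the intermediate model may be cyclic with unique solutions.

## 2 Strong and constructive abstraction: a review

A *causal model* $M$ has exogenous variables, a nonempty set of endogenous variables, and an equation $F_X$ that gives the value of each endogenous variable $X$ in terms of the other variables. All sets of variables and all ranges are finite, and the range $\mathcal R(X)$ of each endogenous variable has at least two elements. "Variable" on its own means endogenous variable. A *state* is a setting of the endogenous variables, and a *context* is a setting of the exogenous ones.

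As in BH, a model is *recursive* if in each context $u$ there is a partial order $\prec_u$ such that $X\prec_uY$ whenever $F_Y$ depends on $X$ in $u$. It is *strongly recursive* if one order serves for all contexts. Models are recursive unless we say otherwise. We sometimes allow the larger class of *uniquely solvable* models, whose equations have exactly one solution in every context under every intervention. A model has *unique exogenous variables* (*uev*) if each $F_X$ depends on only one exogenous variable $U_X$, and these are distinct.

We identify an intervention $\vec X\gets\vec x$ with the set $Q$ of states that agree with it, and call such a set a *cube*. The cube *sets* the variables in $\vec X$ and leaves the others *free*. We write $M(u,Q)$ for the solution in context $u$ under $Q$, and $M(u)$ for the solution with no intervention. In this notation, BH's Definitions 3.12, 3.13, and 3.15 amount to the following.

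**Definition 2.1.** Let $\tau$ map the states of $M_L$ to the states of $M_H$. It is a *strong abstraction* if

- **(S1)** every cube of $M_H$ is $\tau(Q)$ for some cube $Q$ of $M_L$; and
- **(S2)** there is a surjection $\tau_{\mathcal U}$ from the contexts of $M_L$ to those of $M_H$ such that
$$\tau(M_L(u,Q))=M_H(\tau_{\mathcal U}(u),\tau(Q))$$
for all contexts $u$ and all cubes $Q$ for which $\tau(Q)$ is a cube.

**Definition 2.2.** A strong abstraction is *constructive* if each high-level variable is computed by $\tau$ from its own nonempty block of low-level variables, and the blocks are disjoint. Variables in no block are *discarded*.

Fan and Zhang weaken (S2). A low-level variable is *relevant* to a high-level variable $Y$ if changing it alone can change the $Y$-component of $\tau$. Call a cube $Q$ *targeted* if $\tau(Q)$ is a cube and every variable set by $Q$ is relevant to some variable set by $\tau(Q)$.

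**Definition 2.3.** The map $\tau$ is a *restricted abstraction* if it satisfies (S1), and satisfies (S2) for targeted cubes.

The targeted cubes form Fan and Zhang's domain $\mathcal J_\tau^{\rm rel}$. Their other domain, $\mathcal J_\tau$, lies between this one and BH's, so a lower bound for restricted abstractions applies to all three.

As they note, (S1) implies that every high-level cube is the image of a targeted cube. Indeed, freeing the variables that are relevant to nothing set by $\tau(Q)$ does not change the image of $Q$.

## 3 From single abstractions to chains

We first bound the length of arbitrary chains, and then impose successively the conditions of independent noise and constructiveness. Proofs are in the appendix.

### 3.1 Chains

**Definition 3.1.** A *chain* of strong abstractions of *length* $\ell\ge1$ from $M_L$ to $M_H$ consists of models $M_L=M_0,M_1,\dots,M_\ell=M_H$ and strong abstractions $\tau_t$ from $M_{t-1}$ to $M_t$. Its *composite* is $\tau_\ell\circ\cdots\circ\tau_1$. Chains of constructive or restricted abstractions are defined in the same way. To *prune* a chain is to delete intermediate models and compose the adjacent maps, in such a way that the result is a chain of the same kind.

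**Example 3.2.** Let $M_L$ have binary variables with equations $X=U_X$ and $Y=U_Y$. Merging $X$ and $Y$ into one four-valued variable is a constructive abstraction. So is replacing that variable by $X\oplus Y$. The composite is Fan and Zhang's parity example, and it is not strong: the image of $X\gets0$ is the whole high-level state space, although this intervention can change the parity. The first step could ignore $X\gets0$, because its image there was not a cube.

Some intermediate models therefore cannot be pruned. There is a simple limit on how many.

**Proposition 3.3.** *A chain of strong abstractions that starts at a model with $N$ states can be pruned to length at most $N$.*

### 3.2 Exponentially long chains

For a model with $n$ binary variables, Proposition 3.3 gives the bound $2^n$. The next example shows that this is the right order of magnitude.

**Example 3.4.** Let $n\ge4$, $p=n-2$, and $1\le k<2^{p-1}$. Let $D=\{0,\dots,2^p-1\}$. Call the numbers $e_j=2j-1$, for $1\le j\le k$, *links*. Call the other elements of $D$ *nodes*, and let $K$ be the set of nodes. Note that $|K|>2^{p-1}$.

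A bit $c$ tells us how to round each link to a neighboring node:
$$T(c,a)=a\ \text{ for } a\in K,\qquad T(c,e_j)=\begin{cases}2j&\text{if }c\equiv j\pmod 2,\\ 2j-2&\text{otherwise.}\end{cases}$$
The pair $(T(0,a),T(1,a))$ determines $a$. Put $\beta(c,a)=1$ if $a=e_j$ with $j<k$ and $c\equiv j\pmod2$, and put $\beta(c,a)=0$ otherwise.

The model $M_L$ has binary variables $C$ and $B$, and $p$ more binary variables that together store a number $A\in D$. We encode numbers so that the number of ones in the code of $a$ has the same parity as $a$. For instance, we can store $\lfloor a/2\rfloor$ followed by a check bit. The model $M_H$ has binary variables $C$ and $B$ and a single variable $A$ with range $K$.

Both models have a context for each triple $(c_0,a_0,b_0)\in\{0,1\}\times D\times\{0,1\}$, and one further context $*$. The equations are as follows.

| | context $(c_0,a_0,b_0)$ | context $*$ |
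|---|---|---|
| $M_L$ | $C=c_0,\ A=a_0,\ B=b_0$ | $C=0,\ A=e_k,\ B=C\oplus\beta(C,A)$ |
| $M_H$ | $C=c_0,\ A=T(C,a_0),\ B=b_0$ | $C=0,\ A=T(C,e_k),\ B=C$ |

Both models are strongly recursive, and their equations have circuits of size polynomial in $n$. Let $\tau(c,a,b)=(c,T(c,a),b)$.

The map $\tau$ interprets one variable in a way that depends on another, and so creates a high-level edge. Fan and Zhang (2026, Theorem 1) use this device to obtain strong abstractions that are not constructive. Here we use it to force an order on the steps of a chain.

If $\beta(c,e_j)=1$, then the intervention $(C,A)\gets(c,e_j)$ has the same image as $(C,A)\gets(c,2j)$, but it has the wrong effect on $B$. Some step must therefore send it to a set that is not a cube. Its two states have to receive different values of $A$, both of which are eventually rounded to $2j$. Once $e_j$ is gone, the only such values are $2j$ and $e_{j+1}$. So $e_j$ must be removed strictly before $e_{j+1}$. The proof shows that no choice of variables or maps gets around this.

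Say that a model has *full support* if, for each variable $X$ and each setting of the other variables, $F_X$ takes every value in $\mathcal R(X)$ as the context varies.

**Theorem 3.5.** *For the models of Example 3.4, the following hold.*

*(a) There is a chain of $k$ strong abstractions from $M_L$ to $M_H$ with composite $\tau$, in which every model is recursive and has full support.*

*(b) Every chain of restricted abstractions from $M_L$ to $M_H$, and hence every chain of strong abstractions, has length at least $k$. This holds whatever its composite is, and even if its intermediate models are only uniquely solvable.*

*(c) Suppose that all contexts but $*$ are deleted. Then there is a chain of $k$ strong abstractions with composite $\tau$ in which every model is strongly recursive and has uev. The bound in (b) still holds for chains with composite $\tau$.*

**Corollary 3.6.** *The relation "is connected by at most $k$ strong abstractions to" grows strictly with $k$. Among connected pairs whose low-level model has $n\ge4$ binary variables, the largest length of a shortest chain lies between $2^{n-3}-1$ and $2^n$.*

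### 3.3 Independent noise

The chain in Theorem 3.5(a) has full support, and the chain in Theorem 3.5(c) has uev. A chain with both properties can always be made short.

**Definition 3.7.** A recursive model is *noisy* if it has both uev and full support.

To measure progress along a chain, we use the total size of all the cubes of a model.

**Lemma 3.8.** *Let $M$ and $M'$ have $m$ and $m'$ variables and $N$ and $N'$ states. If some map from $M$ to $M'$ satisfies (S1), then $N'\le N$ and $2^{m'}N'\le2^mN$.*

We show that two consecutive steps from a noisy model compose unless one of these two quantities falls by a factor of $3/2$. This gives the following bound.

**Theorem 3.9.** *A chain of strong abstractions in which every model is noisy, and whose first model has $N$ states, can be pruned to length at most $12\log_2N$.*

To see that the logarithm is needed, we interlock copies of Example 3.2.

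**Example 3.10.** Let $M_L$ have $k$ *cells* $(X_j,Y_j)$ of binary variables, binary exogenous variables $U_j$ and $U_j'$, and equations
$$X_j=X_{j+1}\oplus U_j,\qquad Y_j=X_{j+1}\oplus X_{j-1}\oplus Y_{j-1}\oplus U_j',$$
where $X_{k+1}=X_0=Y_0=0$. It is strongly recursive, with order $X_k,\dots,X_1,Y_1,\dots,Y_k$.

Let $M_H$ have binary variables $Z_1,\dots,Z_k$, binary exogenous variables $W_j$, and equations $Z_j=Z_{j-1}\oplus W_j$, where $Z_0=0$. Let $\tau$ be given by $Z_j=X_j\oplus Y_j$.

A cell has to be merged before it can be replaced by its parity. But there is a path $X_{j+1}\to X_j\to Y_{j+1}$, so merging cell $j+1$ creates a cycle. The path disappears only when cell $j$ is replaced by its parity, in which the influence of $X_{j+1}$ cancels.

**Theorem 3.11.** *In Example 3.10 there is a chain of $k+1$ constructive abstractions with composite $\tau$, in which every model is noisy and strongly recursive. Conversely, a chain of strong abstractions between recursive models with composite $\tau$ has length at least $k+1$ if all its models are noisy, or if all its steps are constructive.*

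Since $N=4^k$ here, Theorem 3.9 is tight up to a constant factor, even if we may replace the chain by any other noisy chain with the same composite.

The composite has to be prescribed in this example, since discarding the $Y_j$ and reversing the order of the $X_j$ also produces $M_H$. Unlike Example 3.4, this example is also resolved by the Fan–Zhang restriction, since $\tau$ itself is a restricted abstraction.

### 3.4 From strong to constructive chains

For constructive chains, Example 3.10 is exactly extremal.

**Theorem 3.12.** *Consider a chain of constructive abstractions from a model with $n$ variables to a model with $m$ variables.*

*(a) It can be pruned to length at most $n-m+1$. For every $m$ there is such a chain with $n=2m$ whose composite has no shorter constructive chain through recursive models.*

*(b) Its composite is also the composite of two constructive abstractions through a uniquely solvable model.*

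Part (b) adapts the variable merge and value merge of Geiger et al. (2025), who also point out that such operations can create cycles. Part (a) gives the cost of avoiding the cycles. BH remark that their results are the same for recursive and for uniquely solvable models. For chains of constructive abstractions, the two classes differ by an unbounded number of steps.

## 4 Discussion and Conclusions

BH's composition theorem does not extend to strong abstraction even in the weak sense that a bounded number of intermediate models suffices. Two models with short descriptions can be connected only by exponentially many levels. Nor is this due just to interventions on part of an aggregate, since it persists when those interventions are excluded.

For a modeler who works with many levels, the safe course is to carry the allowed interventions along with the maps. The interventions that are respected at every step are respected by the composite, and they implement every high-level intervention (Lemma A.1). The difficulty arises when the allowed interventions are recomputed from the composite map alone.

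Several questions remain. The worst-case constant for strong chains lies between $1/8$ and $1$. The intermediate models of Theorem 3.5(a) have a causal order that depends on the context, and we do not know whether a chain of strongly recursive models can be exponentially long and shortest among all composites. We also do not know the complexity of deciding whether two models given by circuits are connected at all.

## A Appendix: Proofs

Given a chain, let $\sigma_t=\tau_t\circ\cdots\circ\tau_1$, with $\sigma_0$ the identity. Each $\sigma_t$ is surjective. Fix a context map for each step, and let $u_t$ be the context of $M_t$ to which these maps send a context $u$ of $M_0$.

A cube $Q$ of $M_0$ *survives to level $t$* if, for every $1\le s\le t$, the set $\sigma_{s-1}(Q)$ is a cube on which $\tau_s$ is required to satisfy (S2). For a strong chain, this means just that $\sigma_1(Q),\dots,\sigma_t(Q)$ are cubes.

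A variable of $M_t$ is a *copy* of a binary variable $X$ of $M_0$ if, after renaming its values, its value in $\sigma_t(v)$ is $v_X$ for every state $v$.

**Lemma A.1.** *In a chain of strong or restricted abstractions, every cube of $M_t$ is the image of a cube that survives to level $t$. If $Q$ survives to level $t$, then $\sigma_t(M_0(u,Q))=M_t(u_t,\sigma_t(Q))$ for all $u$.*

*Proof.* For the first claim, apply (S1) at steps $t,t-1,\dots,1$, choosing targeted cubes in the restricted case. For the second, apply (S2) at steps $1,\dots,t$. ∎

### Proof of Proposition 3.3

Suppose that $\tau_t$ is a bijection, with $t\ge2$. If $\tau_t(\tau_{t-1}(Q))$ is a cube, then by (S1) and injectivity so is $\tau_{t-1}(Q)$. Thus (S2) applies at both steps. Since (S1) is always preserved by composition, $\tau_t\circ\tau_{t-1}$ is strong.

After all such deletions, every step but the first reduces the number of states. Hence $\ell\le N$. ∎

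### Proof of Theorem 3.5

**Part (a).** Let $D_t=D\setminus\{e_1,\dots,e_t\}$. For $1\le t\le k$ and $a\in D_{t-1}$, let $\tau_t(c,a,b)=(c,g_t(c,a,b),b)$, where
$$g_t(c,a,b)=\begin{cases}a&\text{if }a\ne e_t,\\ e_{t+1}&\text{if }a=e_t,\ \beta(c,e_t)=1,\text{ and }b=1,\\ T(c,e_t)&\text{otherwise.}\end{cases}$$
Write $\sigma_t(c,a,b)=(c,f_t(c,a,b),b)$. If $\beta(c,e_t)=1$, then $T(c,e_{t+1})=2t=T(c,e_t)$. So every step preserves $T(c,\cdot)$. Since $D_k=K$, it follows that $\sigma_k=\tau$.

For $t\ge1$, let $M_t$ have variables $C,A,B$, with $\mathcal R(A)=D_t$, and the same contexts as $M_L$.

- In context $(c_0,a_0,b_0)$, the equations are $C=c_0$, $A=f_t(C,a_0,B)$, and $B=b_0$.
- In context $*$, they are $C=0$, $A=f_t(C,e_k,B)$, and $B=C\oplus\beta(C,A)$.

The value $f_t(c,e_k,b)$ is $e_k$ for $t<k$ and $T(c,e_k)$ for $t=k$. It does not depend on $b$, so $M_t$ is recursive. The contexts $(c_0,a_0,b_0)$ with $a_0\in D_t$ give full support. Also $M_k=M_H$, and the same formulas describe $M_0=M_L$. We take all context maps to be the identity.

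Condition (S1) holds because each intervention in $M_t$ is the image of the same intervention in $M_{t-1}$.

For (S2), let $Q$ and $\tau_t(Q)$ be cubes. They treat $C$ and $B$ in the same way, so in each context the two solutions agree on $C$. They also agree on $B$, except perhaps when the context is $*$ and $B$ is free. There are two cases.

*Case 1: $\tau_t(Q)$ leaves $A$ free.* Then $Q$ allows at least $|K|>2^{p-1}$ values of $A$, so it leaves $A$ entirely free. In context $*$, the value of $A$ in either model is $e_k$ or a node. So $\beta$ vanishes, and the solutions agree on $B$. In every context, the values of $A$ then correspond, because $f_t(c,a,b)=g_t(c,f_{t-1}(c,a,b),b)$.

*Case 2: $\tau_t(Q)$ sets $A$ to $a'$.* We need only check that if $B$ is free, then $\beta(c,a)=\beta(c,a')$ for all $(c,a,b)\in Q$. If $a\neq e_t$, then $a'=a$. If $a=e_t$, then $g_t(c,e_t,0)=g_t(c,e_t,1)$, which forces $\beta(c,e_t)=0$. Then $a'$ is a node, and $\beta(c,a')=0$ as well.

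**Part (b).** Fix a chain of restricted abstractions of length $\ell$ from $M_L$ to $M_H$.

*Step 1: two bits are copied through the chain.* The high-level cube $C\gets c$ has $2|K|>2^n/4$ states. So a surviving cube that maps onto it sets exactly one variable. The surviving cubes for $c=0$ and $c=1$ are disjoint, so they are $X\gets0$ and $X\gets1$, in some order, for a single variable $X$.

At every level $t$, the images of these two cubes are disjoint cubes that cover all states. A cube that sets some variable contains at most half of the states. Hence the two images set one binary variable to its two values, and this variable is a copy of $X$.

In the same way, the high-level variable $B$ comes from a variable $X'\neq X$ that has a copy at every level. Since each $\sigma_t$ is surjective, an intervention on a subset of $\{X,X'\}$ is mapped to the same intervention on the copies. It is targeted at every step, so it survives to level $\ell$.

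*Step 2: these bits are $C$ and $B$.* The models $M_L$ and $M_H$ have equally many contexts, so $u\mapsto u_\ell$ is a bijection. Let $u$ be the context with $u_\ell=*$. In the context $*$ of $M_H$, changing $C$ changes $B$. By Lemma A.1, the interventions $X\gets0$ and $X\gets1$ give different values to $X'$ in context $u$. The only nonconstant equation of $M_L$ is that of $B$ in context $*$. So $u=*$ and $X'=B$.

Suppose that $X$ is one of the bits of $A$. Under either intervention on $X$, we have $C=0$, and $A$ is either $e_k$ or a number whose code differs from that of $e_k$ in one bit. Such a number is even, and hence a node. So $B=0$ under both interventions, a contradiction. Thus $X=C$.

With no intervention, both models have $C=B=0$ in context $*$. So $\sigma_\ell$ complements neither bit.

*Step 3: the composite is $\tau$ up to a permutation.* In both models, the contexts $(0,a,0)$ are exactly the contexts other than $*$ whose solutions have $C=B=0$. So the context map sends $(0,a,0)$ to $(0,\pi(a),0)$, for some permutation $\pi$ of $D$. Intervening with $(C,B)\gets(c,b)$ in these contexts gives
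$$\sigma_\ell(c,a,b)=(c,T(c,\pi(a)),b).\tag{1}$$
The same interventions in context $*$ give $T(c,\pi(e_k))=T(c,e_k)$ for both values of $c$. Hence $\pi(e_k)=e_k$.

*Step 4: two facts about the intermediate levels.* Write $\sigma_t(c,a,b)=(c,r_t(c,a,b),b)$, where $r_t(c,a,b)$ is a setting of the variables of $M_t$ other than the two copies. Call these the *remaining* variables. Say that $a\in D$ is *intact at level $t$* if $r_s(c,a,b)$ is independent of $(c,b)$ for every $s\le t$. Let $\lambda(a)\in\{0,\dots,\ell\}$ be the last level at which $a$ is intact.

**(F1)** *Each setting $r$ of the remaining variables of $M_t$ equals $r_t(\cdot,a,\cdot)$ for some $a$ that is intact at level $t$.*

This is clear for $t=0$. For $t>0$, the cube that sets the remaining variables to $r$ is the image of a cube of $M_{t-1}$, which must leave both copies free. Any setting $r'$ of the remaining variables allowed by that cube satisfies $\tau_t(c,r',b)=(c,r,b)$ for all $c,b$. Apply the induction hypothesis to $r'$.

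**(F2)** *If $\beta(c,a)=1$, then $r_t(c,a,0)\neq r_t(c,a,1)$ for some $t$.*

Suppose not. Then the image of $(C,A)\gets(c,a)$ at every level is a cube that sets everything except the copy of $B$.

We claim that this cube is targeted at every step. Every variable of $M_{t-1}$ is relevant to some variable of $M_t$, since otherwise $M_t$ would have at most $2^{n-1}<4|K|$ states. Only the copy of $B$ is relevant to the next copy of $B$. This proves the claim.

So the intervention survives to level $\ell$. But in context $*$ it gives $B=c\oplus1$ in $M_L$, while its image gives $B=c$ in $M_H$. This contradicts Lemma A.1.

*Step 5: the links are removed one at a time.* Let $v$ be a node. By (F1) and (1), some $a$ that is intact at level $\ell$ has $T(0,\pi(a))=T(1,\pi(a))=v$, so $a=\pi^{-1}(v)$. By (F2), this $a$ is none of $e_1,\dots,e_{k-1}$. Since $\pi$ fixes $e_k$, it therefore permutes $e_1,\dots,e_{k-1}$. Put $a_j=\pi^{-1}(e_j)$. We claim that
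$$\text{for each }j<k\text{ there is }i\in\{j-1,j+1\}\cap\{1,\dots,k\}\text{ with }\lambda(a_i)>\lambda(a_j).\tag{2}$$

Choose $c$ with $\beta(c,a_j)=1$, and choose $t$ as in (F2). Then $\lambda(a_j)<t$. By (F1), there are distinct $d_0,d_1\in D$, both intact at level $t$, with
$$\sigma_t(c,d_b,b)=\sigma_t(c,a_j,b)\qquad\text{for }b=0,1.$$
Neither of them is $a_j$. Let $v=T(c,e_j)$. Applying the later maps and (1) gives $T(c,\pi(d_0))=T(c,\pi(d_1))=v$.

The only numbers that can be rounded to $v$ are $v$ itself and the links among $v\pm1$, one of which is $e_j$. So one of $\pi(d_0)$ and $\pi(d_1)$ is a link $e_i$ with $i=j\pm1$. Then $\lambda(a_i)\ge t$, which proves (2).

Start at $j=1$ and apply (2) repeatedly. Since $\lambda$ increases, we reach $j=k$, and this takes at least $k-1$ moves. So $\lambda(a_k)\ge k-1$. On the other hand, $\lambda(a_k)<\ell$ by (1), because $T(0,e_k)\ne T(1,e_k)$. Hence $\ell\ge k$.

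**Part (c).** With only the context $*$, the models of part (a) all have the order $C,A,B$. They have uev once each variable is given an exogenous variable with a single value.

For the lower bound, Step 1 is unchanged. The assumption $\sigma_\ell=\tau$ gives the conclusions of Steps 2 and 3, with $\pi$ the identity. Steps 4 and 5 use only the context $*$. ∎

Corollary 3.6 follows from Theorem 3.5 and Proposition 3.3.

### Proof of Lemma 3.8

The map is surjective, so $N'\le N$. Each state of $M$ lies in exactly $2^m$ cubes, so the sizes of all the cubes of $M$ sum to $2^mN$. For each cube of $M'$, choose a cube of $M$ that maps onto it. The chosen cubes are distinct, and each is at least as large as its image. ∎

### Proof of Theorem 3.9

We use the following property of a noisy model $M$.

**(N)** *For each context $u$ and cube $Q$, there is a context $u'$ with $M(u')=M(u,Q)$ that differs from $u$ only in the $U_X$ for which $Q$ sets $X$.*

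To obtain $u'$, use full support to choose each such $U_X$ so that the state $M(u,Q)$ satisfies the equation of $X$.

Call a map $\tau$ from $M$ to $M'$ a *retraction* if, after renaming the variables and values of $M'$, the two models have the same variables, $\mathcal R'(X)\subseteq\mathcal R(X)$ for each $X$, and $\tau(v)_X=v_X$ whenever $v_X\in\mathcal R'(X)$. A retraction maps each intervention with values in the smaller ranges onto the same intervention in $M'$. A composite of retractions is a retraction.

**Lemma A.2.** *If $\tau$ satisfies (S1), $m'=m$, and $N<\frac32N'$, then $\tau$ is a retraction.*

*Proof.* Fix a variable $Y$ of $M'$, and list the variables of $M'$ with $Y$ first. Starting from the whole space $Q_0$, set the variables one at a time, each time choosing a value that minimizes the size of the preimage. This gives cubes $Q_0\supsetneq\cdots\supsetneq Q_m$ with $|\tau^{-1}(Q_j)|<\frac32|Q_j|$.

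Choose cubes $h_j$ with $\tau(h_j)=Q_j$, taking $h_0$ to be the whole space. The cube $h_j$ contains at least $|Q_{j+1}|$ points of $\tau^{-1}(Q_{j+1})$. Therefore
$$|h_{j+1}\setminus h_j|<\tfrac12|Q_{j+1}|\le\tfrac12|h_{j+1}|.$$
A cube that is not contained in another cube has at least half of its points outside it. So $h_0\supsetneq h_1\supsetneq\cdots\supsetneq h_m$. Since $M$ has only $m$ variables, $h_1$ sets exactly one variable, say $X$.

Let $q=|\mathcal R(X)|$ and $q'=|\mathcal R'(Y)|$. By the choice of $Q_1$,
$$N'/q'\le|h_1|=N/q\le N/q',$$
so $q'\le q<\frac32q'$.

Consider a cube that maps onto $Y\gets y$ for one of the other values $y$. It is disjoint from $h_1$, so it sets $X$. It has at least $N'/q'>N/(2q)$ points, so it sets nothing else. Thus there is an injection $\phi_Y:\mathcal R'(Y)\to\mathcal R(X)$ such that $\tau$ maps $X\gets\phi_Y(y)$ onto $Y\gets y$.

The image of $\phi_Y$ is more than half of $\mathcal R(X)$. If two variables of $M'$ led to the same $X$, some cube $X\gets x$ would therefore have two different images. So $Y\mapsto X$ is a bijection, and the maps $\phi_Y$ give the required renaming. ∎

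**Lemma A.3.** *Let $M\to M'\to M''$ be strong abstractions that are retractions. Suppose that $M$ is noisy and that $N<2N''$, where $N''$ is the number of states of $M''$. Then the composite $\tau$ is strong.*

*Proof.* Let $\tau_{\mathcal U}$ be the composite context map. Interventions with values in the ranges $\mathcal R''(X)$ survive both steps, so (S2) holds for them. This includes the empty intervention.

Let $Q$ be any cube whose image is a cube, and let $S$ be the set of variables that $Q$ sets. Variables outside $S$ are free in $\tau(Q)$, since $\tau$ is a retraction. If some variable in $S$ were also free, then
$$|\tau(Q)|\ge2\prod_{X\notin S}|\mathcal R''(X)|>\frac N{N''}\prod_{X\notin S}|\mathcal R''(X)|\ge\prod_{X\notin S}|\mathcal R(X)|=|Q|,$$
which is impossible. So $\tau(Q)$ sets exactly the variables in $S$.

Given $u$, choose $u'$ by (N), and put
$$z=\tau(M(u,Q))=\tau(M(u'))=M''(\tau_{\mathcal U}(u')).$$
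For $X\notin S$, let $Q_X$ set every variable other than $X$ to its value in $z$. Since $u$ and $u'$ agree on $U_X$, we have $M(u,Q_X)=M(u',Q_X)$. By the first paragraph,
$$M''(\tau_{\mathcal U}(u),Q_X)=M''(\tau_{\mathcal U}(u'),Q_X)=z.$$
So $z$ satisfies the equation of every $X\notin S$ in context $\tau_{\mathcal U}(u)$. Also $z\in\tau(Q)$. By uniqueness of solutions, $z=M''(\tau_{\mathcal U}(u),\tau(Q))$. ∎

To prove the theorem, prune the chain until no two consecutive maps have a strong composite.

Suppose that across some two consecutive steps, both $N$ and $2^mN$ fall by a factor less than $3/2$. By Lemma 3.8, in each of the two steps both quantities fall by a factor in $[1,\frac32)$. The quotient of these two factors is a power of two in $(\frac23,\frac32)$, so the number of variables does not change. Lemmas A.2 and A.3 then show that the composite is strong, a contradiction.

Hence $2^mN^2$ falls by a factor of at least $3/2$ every two steps. It starts at no more than $N^3$, so $(3/2)^{\lfloor\ell/2\rfloor}\le N^3$. Since $N\ge2$, this gives $\ell\le10.3\log_2N+1\le12\log_2N$. ∎

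### Proof of Theorem 3.11

**The chain.** For $0\le t\le k+1$, let $M_t$ represent each cell $j<t$ by its parity, cell $t$ by one four-valued variable $P_t$, and each cell $j>t$ by its two bits. Write $Z_j$ for the parity of cell $j$, however it is represented. The equations are
$$Z_j=Z_{j-1}\oplus W_j\quad(j<t),\qquad P_t=(X_{t+1}\oplus U_t,\ X_{t+1}\oplus Z_{t-1}\oplus U'_t),$$
together with those of $M_L$ for $j>t$. We treat $(U_t,U_t')$ as one exogenous variable. The model $M_t$ is noisy, and it is strongly recursive with order
$$X_k,\dots,X_{t+1},\ Z_1,\dots,Z_{t-1},\ P_t,\ Y_{t+1},\dots,Y_k.$$

Step $t$ merges cell $t$ and replaces $P_{t-1}$ by its parity, omitting whichever of these does not exist. On contexts, it puts $W_{t-1}=U_{t-1}\oplus U'_{t-1}$.

The image of a cube is a cube exactly when the cube sets both bits of cell $t$ or neither, and every cube of $M_t$ arises in this way. For such a cube, the image of the solution satisfies the equations of all the free variables of $M_t$. For $Z_{t-1}$, this follows by adding the two components of the equation of $P_{t-1}$; the other equations are unchanged. So each step is a constructive abstraction.

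**The structure of an arbitrary chain.** Now fix a strong chain with composite $\tau$ that is noisy or constructive. We claim that the variables of each $M_t$ can be partitioned into groups $G_1,\dots,G_k$ with the following properties.

1. For each setting $v$ of $G_j$, the cube $G_j\gets v$ is the image of a cube $h_{j,v}$ that survives to level $t$ and sets only bits of cell $j$.
2. For each $z\in\{0,1\}$, one of the $h_{j,v}$ sets both bits of cell $j$, with parity $z$.
3. If $G_j$ has more than one variable, it consists of a copy of $X_j$ and a copy of $Y_j$.

*Constructive chains.* Each variable of $M_t$ is computed from a block of bits of $M_L$. No bit is ever discarded, since $\tau$ depends on all of them, and the final blocks must be the cells. So every block lies within a cell. Let $G_j$ consist of the variables whose blocks lie in cell $j$. All interventions on a whole cell survive, and properties 1–3 follow.

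*Noisy chains.* For a state $z$ of $M_H$, put $\Delta_i(z)=z_i\oplus z_{i-1}$. We use the following observation.

**(O)** *If $\Delta_i(\tau(M_L(u,h)))=U_i\oplus U_i'$ for all $u$, then $h$ sets no bit of cell $i$.*

Indeed, setting a bit makes the left-hand side independent of that bit's exogenous variable.

Let $\rho=\tau_\ell\circ\cdots\circ\tau_{t+1}$. For a context $\hat u$ of $M_t$, put $w_i(\hat u)=\Delta_i(\rho(M_t(\hat u)))$. Lemma A.1, applied to the empty intervention, gives $w_i(u_t)=U_i\oplus U_i'$, and shows that this is also the value of $W_i$ in $u_\ell$. Let $G_i$ be the set of variables $V$ of $M_t$ such that changing $U_V$ alone can change $w_i$.

Let $h$ survive to level $t$, and suppose that $\sigma_t(h)$ sets no variable of $G_i$. By (N), the effect of $\sigma_t(h)$ can be reproduced by a change of context that leaves $w_i$ unchanged. Thus (O) gives:
$$\text{if }\sigma_t(h)\text{ sets no variable of }G_i,\text{ then }h\text{ sets no bit of cell }i.\tag{3}$$
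In particular, every variable lies in some $G_i$. Otherwise an intervention on it alone would be the image of the whole space.

Choose a cube $h^j_z$ that survives to level $\ell$ and has image $Z_j\gets z$. It sets both bits of cell $j$, with parity $z$. For $i\ne j$, the equation of $Z_i$ holds under $Z_j\gets z$, so
$$\Delta_i\big(\rho(M_t(u_t,\sigma_t(h^j_z)))\big)=\Delta_i\big(\tau(M_L(u,h^j_z))\big)=U_i\oplus U_i'=w_i(u_t).$$
By (O), $h^j_z$ sets no bit outside cell $j$. Every context of $M_t$ has the form $u_t$, and the leftmost expression ignores the exogenous variables of whatever $\sigma_t(h^j_z)$ sets. So $\sigma_t(h^j_z)$ sets no variable of $G_i$ for $i\neq j$.

For any $z_1,\dots,z_k$, the set $\bigcap_j\sigma_t(h^j_{z_j})$ is a nonempty cube on which $\rho$ is constant. By Lemma A.1, it is the image of a cube on which $\tau$ is constant. Such a cube is a single state, so the intersection is a single state too. Thus every variable is set by some $\sigma_t(h^j_{z_j})$. It follows that the $G_j$ are disjoint, and that $\sigma_t(h^j_z)$ sets exactly $G_j$.

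Property 1 now follows from Lemma A.1 and (3). Property 2 follows by including $h^j_0$ and $h^j_1$ among the $h_{j,v}$.

For property 3, note that the $h_{j,v}$ are disjoint cubes of the square $\{0,1\}^2$. If $G_j$ has more than one variable, then it has two binary variables, and the $h_{j,v}$ are the four points of the square. By (3), an intervention on just one of the two variables is the image of a cube of the square, which must have two points. So each of the two variables is a copy of a bit, and the bits are different. This proves the claim.

**The lower bound.** Call cell $j$ *split* at level $t$ if $G_j$ has two variables, and *reduced* if $G_j$ is one binary variable. By property 2, the variable of a reduced cell is $X_j\oplus Y_j$, up to renaming values. Every cell is split at level $0$ and reduced at level $\ell$. Let $t_j\ge1$ be the first level at which cell $j$ is not split.

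*First, cell $j$ is not reduced at level $t_j$.* By property 3, the cube $Y_j\gets0$ survives to level $t_j-1$. If cell $j$ were reduced at level $t_j$, the image of this cube there would be the whole space. Indeed, $X_j$ can produce either parity, and the other cells can produce any settings of their groups by property 1. Lemma A.1 would then give $\tau(M_L(u,Y_j\gets0))=\tau(M_L(u))$ for all $u$. This fails when $U'_j=1$ and all other exogenous variables are $0$.

*Second, for $j<k$, cell $j$ is reduced at level $t=t_{j+1}$.* Suppose not. Then neither cell $j$ nor cell $j+1$ is reduced at level $t$, and $G_{j+1}$ is a single variable $P$. Let $V$ be the only variable of $G_j$, or the copy of $X_j$ if cell $j$ is split.

For a cell that is not reduced, the cubes in property 1 are at least three disjoint cubes of the square, and two of them are adjacent points. This has three consequences.

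- Two of the cubes set the $X$-bit to different values. Either the two points do, or they fill one side $X=x$ and a third cube lies in the opposite side.
- Some two opposite corners lie in different cubes.
- Some two corners that differ only in the $Y$-bit lie in different cubes.

The last two statements hold because any three corners of a square include both kinds of pair.

Choose $u$ so that $(U_j,U_j')$ and $(U_j\oplus1,U_j'\oplus1)$ lie in different cubes $h_{j,v}$, and so that $(U_{j+1},0)$ and $(U_{j+1},1)$ lie in different cubes $h_{j+1,v}$. Set all other exogenous variables to $0$.

Under a cube $h_{j+1,v}$ that sets $X_{j+1}$ to $x$, cell $j$ takes the value $(U_j\oplus x,U_j'\oplus x)$. By Lemma A.1, two interventions on $P$ therefore give different values to $V$ in context $u_t$. So $P\prec_{u_t}V$.

Next take two cubes $h_{j,v}$ that set both bits of cell $j$, with different parities. If cell $j$ is split, choose them to differ only in $X_j$. Their images differ only in the value assigned to $V$. Under the cube with parity $z$, cell $j+1$ takes the value $(U_{j+1},z)$. So the two images give different values to $P$, and $V\prec_{u_t}P$. This contradicts the recursiveness of $M_t$.

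Together, the two statements give $1\le t_1<t_2<\cdots<t_k<\ell$. Hence $\ell\ge k+1$. ∎

### Proof of Theorem 3.12

**Part (a).** Suppose that in a step $\tau_t$, with $t<\ell$, every block is a single variable. Then $\tau_t$ maps every cube to a cube, so $\tau_{t+1}\circ\tau_t$ is strong. It is also computed from disjoint blocks, so $M_t$ can be deleted.

After all such deletions, each step but the last reduces the number of variables, and the last does not increase it. So $\ell-1\le n-m$. Theorem 3.11, with $k=m$, shows that this bound is attained.

**Part (b).** Composing the block structures of the steps assigns a block of variables of $M_L$ to each variable of $M_H$. Treat the variables left over, if there are any, as one more block.

Let $M_I$ have one variable for each block, and the same contexts as $M_L$. The equation of a block gives its value in $M_L$ under the intervention that sets all the other blocks. A state satisfies this equation exactly when it satisfies the equations of $M_L$ for all the variables in the block. So $M_I$ is uniquely solvable, and regrouping the variables is a constructive abstraction from $M_L$ to $M_I$.

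The cubes of $M_I$ are the interventions of $M_L$ on unions of blocks. Each of these survives the original chain, because every intermediate variable is computed from variables of a single block. Their images include all the cubes of $M_H$. By Lemma A.1, the original composite is therefore a constructive abstraction from $M_I$ to $M_H$. ∎
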